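\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\CVX}{\mathrm{CVX}}
\newcommand{\Id}{\mathrm{Id}}

\title{Finite-Sample Confidence Regions for Maximin Effects\\ without Regularity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximin effects summarize what several regression problems have in common.
The confidence ellipsoid of \citet{rmb} is asymptotically valid for these
effects if the dimension and the number of groups are fixed and the
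regression vectors are in general position. We construct confidence regions
that need no condition on the regression vectors and no tuning parameter.
For Gaussian noise and a given predictor covariance, the coverage is at
least $1-\alpha$ in finite samples, for any number of groups. For Gaussian
predictors with unknown covariance, we bound the coverage error
non-asymptotically from both sides. Under fourth moments alone, the
construction is asymptotically valid uniformly over all regression vectors,
and in general position it agrees with the ellipsoid to first order.
\end{abstract}

\section{Introduction}

When data come from several sources, a regression fitted to one of them can
predict poorly in another. The maximin effect of \citet{maximin} is the
coefficient vector with the largest explained variance in the least
favourable source. \citet{rmb} showed that its plug-in estimator is
asymptotically normal under a general position condition, and obtained a
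confidence ellipsoid with limiting coverage $1-\alpha$. The condition fails
in natural situations, for instance if the least favourable sources share
their regression vector. The convergence is also not uniform, and their
simulations show severe undercoverage when there are many predictors and
groups.

\citet{guo} addressed non-regular cases by taking a union of intervals over
resampled aggregation weights; see \citet{gwhb} for classification. This
covers linear contrasts, also in sparse high-dimensional models. The
guarantee is an asymptotic lower bound on the coverage for a fixed number of
groups, with a bound on the order of the length. \citet{hss} obtain
asymptotic regions for solutions of estimated quadratic programs by
inverting the optimality conditions. Our aim is a region that is valid in
finite samples, for all regression vectors and any number of groups, and
that is asymptotically no larger than the ellipsoid, constants included.

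\subsection{Model and notation}

There are $G$ known groups with $n$ observations each, and $N=nG$. In group
$g$,
\[
Y_g=\X_g b_g^0+\varepsilon_g ,
\]
where $\X_g\in\R^{n\times p}$ and $b_g^0\in\R^p$. Unless stated otherwise,
the noise vectors are $\mathcal N_n(0,\sigma^2\Id)$ with unknown $\sigma>0$,
independent of each other and of the designs $\X=(\X_g)_g$. The rows of the
designs are drawn independently from a distribution $F$ with finite fourth
moments and positive definite second moment matrix $\Sigma^0$. This is
Scenario~1 of \citet{rmb}.

Put $\hat\Sigma_g=\X_g^\top\X_g/n$ and $\hat\Sigma=G^{-1}\sum_g\hat\Sigma_g$.
The matrices $B^0$ and $\hat B$ have the $b_g^0$ and their least squares
estimators $\hat b_g$ as columns. We write
$\langle x,y\rangle_\Sigma=x^\top\Sigma y$, with norm $\|\cdot\|_\Sigma$, and
$\|\cdot\|$ for the Euclidean or Frobenius norm. The standard basis vectors
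are $\ee_1,\dots,\ee_p$, and $\CVX$ denotes the convex hull. The level
$\alpha\in(0,1)$ is fixed, and $\tau_d$ is the $(1-\alpha)$-quantile of
$\chi^2_d$.

\subsection{Maximin effect and degeneracy}

For $B=(b_1,\dots,b_G)$ and positive definite $\Sigma$, let
\[
M_\Sigma(B)=\argmin_{b\in\CVX(B)}\|b\|_\Sigma .
\]
The maximin effect is $M_{\Sigma^0}(B^0)$, and $M_{\hat\Sigma}(\hat B)$ is
the magging estimator of \citet{magging}. By the projection theorem,
\begin{equation}\label{kkt}
m=M_\Sigma(B)\iff m\in\CVX(B)\ \text{ and }\
\langle b_g-m,m\rangle_\Sigma\ge0\ \text{ for all }g .
\end{equation}
Call a group \emph{tight} if its inequality in \eqref{kkt} is an equality.
Only tight groups can have positive weight in a convex combination equal
to $m$.

\begin{definition}
If $m=M_\Sigma(B)\ne0$, the \emph{degeneracy} $\kappa(B,\Sigma)$ is the
number of tight groups minus the smallest number of columns of $B$ whose
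convex hull contains $m$. If $m=0$, set $\kappa(B,\Sigma)=0$. The pair
$(B,\Sigma)$ is \emph{regular} if $m\neq0$ and $\kappa(B,\Sigma)=0$.
\end{definition}

Thus $0\le\kappa\le G-1$. For $m\ne0$, regularity says that the weights are
unique and that every tight group has positive weight. Theorem~1 of
\citet{rmb} concerns regular pairs with at least two tight groups. (Its
requirement of an invertible limiting variance excludes $m=0$.)

\subsection{Novel contribution and organization of the paper}

We accept a candidate $(B,\Sigma)$ if its squared standardized distance from
the estimates is at most $\tau_{p+\kappa(B,\Sigma)}$, and report the maximin
effects of all accepted candidates. A joint confidence set for $(B,\Sigma)$
would need up to $pG+p(p+1)/2$ degrees of freedom. We show that $p+\kappa$
suffice, although the set of pairs with a given maximin effect is neither
convex nor smooth.

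Data-dependent degrees of freedom are known to be valid for convex
polyhedral hypotheses \citep{almohamad,coxshi}, and the inequality behind
this fact is our main tool. The extension to estimated constraint matrices
by \citet{css} is asymptotic and assumes a stable rank condition, while
\citet{bai} treat such systems by sample splitting. Our conditioning step is
borrowed from the literature on weak instruments \citep{moreira}, where
\citet{gkmc} save degrees of freedom for unconstrained nuisance coefficients.
The new step is to find random polyhedra \emph{inside} the non-convex
hypothesis whose codimensions add up to at most $p+\kappa$. For fixed $p$
and $G$, validity and efficiency could also be reconciled by a pretest or by
spending a vanishing part of the level, in the manner of \citet{andrewscheng}
or \citet{bergerboos}. We need neither device.

Section~\ref{theory} states the results and Section~\ref{examples} examines
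them in examples. Section~\ref{discussion} discusses limitations. All proofs
are in the appendix.

\section{Confidence regions for maximin effects}\label{theory}

For finite-sample statements we need estimators whose covariance matrices
are proportional across groups. Let $n>2p$, let each $\X_g$ have full rank,
and let $\lambda_g$ be the largest eigenvalue of
$\hat\Sigma\hat\Sigma_g^{-1}$. A modification of least squares, given in
Section~\ref{defs}, yields statistics that are independent given $\X$ and
satisfy
\begin{equation}\label{scheffe}
\tilde b_g\sim\mathcal N\Big(b_g^0,\frac{\sigma^2\lambda_g}{n}\hat\Sigma^{-1}\Big),
\qquad \frac{\nu s^2}{\sigma^2}\sim\chi^2_\nu,\qquad \nu=G(n-2p).
\end{equation}
Define
\[
Q_0(B)=\frac{n}{s^2}\sum_{g=1}^G\frac{\|b_g-\tilde b_g\|_{\hat\Sigma}^2}{\lambda_g},
\qquad
\tilde Q(B,\Sigma)=Q_0(B)+\frac{N-p+1}{2}
\big\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-\Id\big\|^2 .
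\]
Let $\tau_{d,\nu}$ be $d$ times the $(1-\alpha)$-quantile of Fisher's
distribution with $d$ and $\nu$ degrees of freedom. The regions for a given
and for an unknown covariance are
\begin{align*}
\CC_\Sigma&=\{M_\Sigma(B):B\in\R^{p\times G},\ Q_0(B)\le\tau_{p+\kappa(B,\Sigma),\nu}\},\\
\tilde\CC&=\{M_\Sigma(B):B\in\R^{p\times G},\ \Sigma\succ0,\
\tilde Q(B,\Sigma)\le\tau_{p+\kappa(B,\Sigma)}\}.
\end{align*}

To bound the coverage from above we need a measure of regularity. Let
$(B^0,\Sigma^0)$ be regular, with maximin effect $m$ and set of tight groups
$A^0$, and put $D=\max_g\|b_g^0-m\|_{\Sigma^0}$. Its \emph{margin} is the
largest $\rho\in(0,1]$ such that the following distances, measured in
$\|\cdot\|_{\Sigma^0}$, are all at least $\rho(\sigma+D)$:
\begin{itemize}
\item from $b_g^0$ to the hyperplane
$\{b:\langle b-m,m\rangle_{\Sigma^0}=0\}$, for $g\notin A^0$;
\item from $m$ to $\CVX(b_h^0:h\in A^0\setminus\{g\})$, for $g\in A^0$.
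\end{itemize}
The distance to the empty set is infinite.

\begin{theorem}\label{coverage}
Let $p,G\ge1$, $B^0\in\R^{p\times G}$ and $\sigma>0$ be arbitrary. The
constant $C$ below depends only on $\alpha$.
\begin{enumerate}[(a)]
\item Let $n>2p$. For any designs of full rank and any positive definite
$\Sigma$, which may depend on $\X$,
\[
\PP[M_\Sigma(B^0)\in\CC_\Sigma\mid\X]\ge1-\alpha .
\]
\item Let $n\ge3p$ and $F=\mathcal N(0,\Sigma^0)$. Then
\[
\PP[M_{\Sigma^0}(B^0)\in\tilde\CC]\ge
1-\alpha-C\Big(\frac1{\sqrt n}+\sqrt{\frac pN}+\frac{p^{3/2}}{N}\Big).
\]
\item If in addition $(B^0,\Sigma^0)$ is regular with margin $\rho$, and
$r=\sqrt n\rho\ge1$, then
\[
\PP[M_{\Sigma^0}(B^0)\in\tilde\CC]\le
1-\alpha+C\,\frac{p+\sqrt{\log G}+\log r}{r}.
\]
\end{enumerate}
\end{theorem}

Part (a) applies to a known $\Sigma^0$, to the covariance of a specified
target population, and to the fixed-design effect with $\Sigma=\hat\Sigma$.
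The designs may differ arbitrarily between groups. In part (b), the error
vanishes as soon as $n\to\infty$ and $p^{3/2}=o(nG)$. There is no upper
limit on $G$, and $p$ may be proportional to $n$ if $G\gg\sqrt n$. By part
(c), the coverage tends to exactly $1-\alpha$ whenever
$\sqrt n\rho\gg p+\sqrt{\log G}$. For fixed $p$ and $\rho$, this allows any
$G$ with $\log G=o(n)$.

For general $F$ we use plain least squares. Let $\hat\sigma^2$ be the pooled
residual variance. Let $\hat\Gamma$ be the empirical covariance operator of
the $N$ matrices $x_ix_i^\top$, where the $x_i$ are the predictor vectors.
Put
\[
Q(B,\Sigma)=\frac n{\hat\sigma^2}\sum_{g=1}^G\|b_g-\hat b_g\|^2_{\hat\Sigma}
+N\big\langle\Sigma-\hat\Sigma,\hat\Gamma^{+}(\Sigma-\hat\Sigma)\big\rangle ,
\]
where $\hat\Gamma^+$ is the pseudo-inverse, and set $Q=\infty$ if
$\Sigma-\hat\Sigma$ is not in the range of $\hat\Gamma$. Define
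\[
\CC=\{M_\Sigma(B):B\in\R^{p\times G},\ \Sigma\succ0,\
Q(B,\Sigma)\le\tau_{p+\kappa(B,\Sigma)}\}.
\]
If a design is rank deficient or $\hat\sigma=0$, an event of vanishing
probability, take $\CC=\R^p$.

\begin{theorem}\label{asymptotic}
Fix $p$, $G$ and $F$, and let $n\to\infty$. The entries of
$\varepsilon_g/\sigma$ may be i.i.d.\ from any fixed distribution with mean
zero and variance one. Write $m=M_{\Sigma^0}(B^0)$ and
$\hat m=M_{\hat\Sigma}(\hat B)$.
\begin{enumerate}[(a)]
\item $\displaystyle\liminf_{n\to\infty}\ \inf_{B^0\in\R^{p\times G},\,\sigma>0}
\PP[m\in\CC]\ge1-\alpha$.
\item Let $(B^0,\Sigma^0)$ be regular. Let $W$ be the covariance of the
normal limit of $\sqrt n(\hat m-m)$ and
$\mathcal W=\{v:v^\top W^{-1}v\le\tau_p\}$. For every $\delta\in(0,1)$,
\[
\PP\big[(1-\delta)\mathcal W\subset\sqrt n(\CC-\hat m)\subset(1+\delta)\mathcal W\big]\to1 .
\]
In particular, $\PP[m\in\CC]\to1-\alpha$.
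\item The radius $\sup_{M\in\CC}\|M-m\|$ is $O_\PP(n^{-1/2})$ for every fixed
$(B^0,\sigma)$, regular or not. It is $O_\PP(n^{-1/4})$ uniformly over
bounded sets of $(B^0,\sigma)$.
\end{enumerate}
For Gaussian noise and $F=\mathcal N(0,\Sigma^0)$, the same statements hold
for $\tilde\CC$.
\end{theorem}

The ellipsoid of \citet{rmb} is $\hat m+n^{-1/2}\mathcal W$ with $W$
estimated consistently. Under the assumptions of their theorem, $\CC$
therefore has the same limiting coverage, shape and volume. Part (c) is a
standard perturbation bound, included to show that the regions also shrink
at degenerate points.

The lower bounds on the coverage all come from the following Gaussian
result. In it, the maximin effect has been moved to the origin, $h_g$ is the
height of group $g$ above the supporting hyperplane, and $t_g$ is its
position along that hyperplane. The matrix $K$ describes how the hyperplane
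tilts when $\Sigma$ changes.

\begin{theorem}\label{gaussian}
Let the points $(h_g,t_g)\in[0,\infty)\times\R^{p-1}$, $g=1,\dots,G$, have
the origin in their convex hull, and let $K\in\R^{(p-1)\times q}$, $q\ge0$.
Let $e\in\R^G$, $E\in\R^{(p-1)\times G}$ and $\eta\in\R^q$ have independent
standard normal entries. Then there are a random triple $(x,U,y)$ of the
same dimensions as $(e,E,\eta)$, random sets $A\subset S\subset\{1,\dots,G\}$
and a random integer $1\le d\le p+|S|-|A|$ such that:
\begin{enumerate}[(1)]
\item $h_g+x_g+\langle Ky,t_g+U_g\rangle\ge0$ for all $g$, with equality
exactly for $g\in S$;
\item $h_g=0$ for $g\in A$, and $0\in\CVX\big((h_g+x_g,t_g+U_g):g\in A\big)$;
\item $\|(x,y)\|\le\|(e,\eta)\|$;
\item given $d$, the distance $R=\|(e,E,\eta)-(x,U,y)\|$ is stochastically
no larger than $\chi_d$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{examples}

The examples are analytical. In all of them the predictors and the noise are
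standard normal.

The first simulation of \citet{rmb} has $G=p$ and $b_g^0=\ee_g$. Their
nominal $95\%$ ellipsoid has coverage $0.50$ at $p=80$, $n=500$. In this
design, Theorem~\ref{coverage}(b) bounds the undercoverage of $\tilde\CC$ by
a multiple of $n^{-1/2}$, uniformly over $p\le n/3$.

The correction $\kappa$ cannot be omitted. Let $p=1$ and $b_g^0=1$ for all
$g$. A candidate with maximin effect $1$ has $b_g\ge1$ for all $g$, while
about half of the $\tilde b_g$ lie below $1$. The smallest value of $Q_0$
over these candidates diverges as $G\to\infty$, so with any fixed threshold
the coverage would tend to zero.

The new regions are asymptotically exact in situations where the ellipsoid
breaks down.

\begin{proposition}\label{wald}
Let $p=G=2$, $b_1^0=\ee_1+n^{-1/3}\ee_2$ and $b_2^0=\ee_1-n^{-1/3}\ee_2$.
These configurations are regular for every $n$. The coverage of the
delta-method ellipsoid tends to $0$, and that of $\tilde\CC$ tends to
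$1-\alpha$.
\end{proposition}

For fixed $p$ and $G$, Theorem~\ref{coverage} gives exactness when
$\sqrt n\rho\to\infty$. An argument of \citet{andrews} shows what it would
cost to ask for exactness at bounded $\sqrt n\rho$.

\begin{proposition}\label{similar}
Let $p=1$, $G=2$, $b_1^0=1$ and $b_2^0=1+u/\sqrt n$, so that
$\sqrt n\rho\to u$ for $u>0$. Suppose that some confidence regions have
asymptotic coverage at least $1-\alpha$ for each $u\in\R$, and exactly
$1-\alpha$ for all $u$ in a nonempty open subinterval of $(0,\infty)$. Then
for every $u<0$ their diameter is at least $|u|/\sqrt n$ with probability at
least $1-2\alpha-o(1)$.
\end{proposition}

For $\alpha<1/2$, such regions do not have diameter $O_\PP(n^{-1/2})$
uniformly in $u$. Ours do, because for $p=1$ the maximin effect is Lipschitz
in $B$ and does not depend on $\Sigma$.

\section{Discussion}\label{discussion}

One extra degree of freedom for each redundant tight group makes the
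chi-squared calibration valid for every configuration of regression vectors.
At regular configurations the correction has no first-order effect.

Some limitations remain. The bounds for an unknown covariance and growing
$p$ and $G$ use Gaussian predictors, and we do not treat sparse models with
$p>n$. If the predictor distributions differ between groups, $\CC_\Sigma$
stays valid, but the $\lambda_g$ need not tend to one and we make no claim
of efficiency. Projecting a region gives simultaneous intervals for all
contrasts, which are conservative for a single one. Finally, the regions
are defined by a non-convex program. Section~\ref{defs} gives an explicit
membership criterion for $\CC_\Sigma$, but it involves a search over subsets
of groups.

\section{Appendix}

We first give the formulas omitted from Section~\ref{theory}. We then prove
Theorem~\ref{gaussian}, deduce Theorems~\ref{coverage} and~\ref{asymptotic},
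and finish with the two propositions.

\subsection{Definitions and formulas}\label{defs}

\paragraph{The estimators $\tilde b_g$ and $s$.}
We use the device of \citet{scheffe}. Let the columns of
$O_g\in\R^{n\times(n-p)}$ be an orthonormal basis of the orthogonal
complement of the range of $\X_g$, chosen as a function of $\X_g$. Given
$\X$, the vector $O_g^\top Y_g$ is $\mathcal N(0,\sigma^2\Id)$ and
independent of $\hat b_g$. Let $v_g$ consist of its first $p$ entries, and
let $s^2$ be the mean square of the remaining $\nu$ entries from all groups.
The matrix $\lambda_g\hat\Sigma^{-1}-\hat\Sigma_g^{-1}$ is positive
semidefinite, and
\[
\tilde b_g=\hat b_g+n^{-1/2}\big(\lambda_g\hat\Sigma^{-1}-\hat\Sigma_g^{-1}\big)^{1/2}v_g
\]
satisfies \eqref{scheffe}. For fixed $p$, $G$ and $F$ we have
$\lambda_g\to1$ in probability and
$\tilde b_g-\hat b_g=o_\PP(\sigma n^{-1/2})$. The choice of $O_g$ is thus
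asymptotically irrelevant.

\paragraph{Membership in $\CC_\Sigma$.}
For a candidate $m\ne0$, let $H_g\in\R$ and $Z_g\in\R^{p-1}$ be the
components of $s^{-1}(n/\lambda_g)^{1/2}\hat\Sigma^{1/2}(\tilde b_g-m)$ along
and orthogonal to $\hat\Sigma^{-1/2}\Sigma m$. Then $m\in\CC_\Sigma$ if and
only if there are a set $S\supset\{g:H_g<0\}$ and a unit vector $a\ge0$ with
support $A\subset S$ such that
\[
\sum_{g\in S}H_g^2+\|Za\|^2\le\tau_{p+|S|-|A|,\nu}.
\]
For sufficiency, replace $H_g$ by $0$ on $S$ and $Z$ by $Z-Zaa^\top$. For
necessity, take an accepted $B$ with effect $m$. Let $a$ come from a
representation of $m$ with smallest support, and let $S$ consist of the
tight groups and the groups with $H_g<0$. The left side is then at most
$Q_0(B)$, and $|S|-|A|\ge\kappa(B,\Sigma)$.

\subsection{Proof of Theorem~\ref{gaussian}}

\begin{proof}
We project twice and apply Lemma~\ref{poly} below to each projection. Let
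$t$ be the matrix with columns $t_g$. Choose a Euclidean unit vector
$a^*\ge0$ with $\sum_ga_g^*(h_g,t_g)=0$, and let $A^*$ be its support. As all
heights are nonnegative, $h_g=0$ on $A^*$.

\textbf{First projection.} Put $\xi=Ea^*$ and $T=t+E-\xi a^{*\top}$. Then
$\xi$ is standard normal in $\R^{p-1}$ and independent of $T$, and $Ta^*=0$.
The polytope
\[
P_1=\CVX(-T_g/a_g^*:g\in A^*)
\]
contains the origin, with weights $(a_g^*)^2$. Let $\pi$ be the projection
of $\xi$ on $P_1$. Let $d_1$ be the codimension in $\R^{p-1}$ of the face
that has $\pi$ in its relative interior. This face is the convex hull of the
generating points it contains. By Carath\'eodory's theorem, $\pi=-Ta$ for a
vector $a\ge0$ with $\langle a,a^*\rangle=1$ whose support $A\subset A^*$
satisfies $|A|\le p-d_1$. (Take the first such $A$ in a fixed ordering.)
Define $U=E-(\xi-\pi)a^{*\top}$. Then
\begin{equation}\label{first}
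t+U=T+\pi a^{*\top},\qquad (t+U)a=0,\qquad \|E-U\|=\|\xi-\pi\| .
\end{equation}
In particular, $U$ is a function of $(T,\pi)$. Given $(T,\pi)$,
Lemma~\ref{poly} bounds $\|E-U\|^2$ stochastically by $\chi^2_{d_1}$.

\textbf{Second projection.} Let $P_2\subset\R^G\times\R^q$ be the set of all
$(x,y)$ with
\[
h_g+x_g+\langle Ky,t_g+U_g\rangle\ge0\ \text{ for all }g,
\quad\text{with equality for }g\in A^* .
\]
This polyhedron contains the origin and depends only on $(T,\pi)$. Let
$(x,y)$ be the projection of $(e,\eta)$ on $P_2$, and let $S\supset A^*$ be
the set of constraints that hold with equality there. This gives (1).
Property (3) holds because the projection is a contraction fixing the
origin. Each constraint has its own variable $x_g$, so the constraints have
linearly independent gradients. Hence the face with $(x,y)$ in its relative
interior has codimension $|S|$.

For $g\in A$ we have $h_g+x_g=-\langle Ky,t_g+U_g\rangle$. Together with
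\eqref{first}, this gives $\sum_ga_g(h_g+x_g,t_g+U_g)=0$, which proves (2).
Set $d=d_1+|S|$, so that $1\le d\le p+|S|-|A|$.

Given $(T,\pi)$, the pair $(e,\eta)$ is standard normal and independent of
$\xi-\pi$. Therefore, given $(T,\pi,x,y)$, the variables $\|E-U\|^2$ and
$\|(e,\eta)-(x,y)\|^2$ are independent and stochastically bounded by
$\chi^2_{d_1}$ and $\chi^2_{|S|}$. Their sum $R^2$ is stochastically bounded
by $\chi^2_d$. As $d$ is a function of $(T,\pi,x,y)$, (4) follows.
\end{proof}

The next lemma is the inequality underlying the test of \citet{coxshi}; for
cones see \citet{almohamad}. We include a proof because we condition on the
projected point itself.

\begin{lemma}\label{poly}
Let $P\subset\R^k$ be a closed convex polyhedron containing the origin. Let
$\pi$ be the projection of $\xi\sim\mathcal N(0,\Id_k)$ on $P$, and let $d$ be
the codimension of the face that has $\pi$ in its relative interior. Given
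$\pi$, the distance $\|\xi-\pi\|$ is stochastically no larger than $\chi_d$,
where $\chi_0=0$.
\end{lemma}

\begin{proof}
If $d=0$, then $\xi=\pi$. Otherwise fix a face $\mathcal F$ that occurs with
positive probability. Let $\mathcal L$ be its direction space and
$f\in\mathcal L^\perp$ the point of its affine hull nearest to the origin.
Let $\mathcal K\subset\mathcal L^\perp$ be the normal cone of $P$ along the
relative interior of $\mathcal F$. Decompose $\xi=\xi'+\xi''$ along
$\mathcal L$ and $\mathcal L^\perp$. The face $\mathcal F$ occurs exactly when
$f+\xi'$ is in its relative interior and $\xi''-f\in\mathcal K$. In that case
$\pi=f+\xi'$ and $v=\xi-\pi=\xi''-f$.

As $\xi'$ and $\xi''$ are independent, the density of $v$ on
$\mathcal L^\perp$ given $\pi$ is proportional to
$\mathbf 1_{\mathcal K}(v)\exp(-\|v\|^2/2-\langle v,f\rangle)$. For
$v\in\mathcal K$ we have $\langle v,f\rangle=\langle v,\pi\rangle\ge0$, because
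$0\in P$. Given also the direction of $v$, its length has a density
proportional to $u^{d-1}\exp(-u^2/2-cu)$, $u>0$, for some $c\ge0$. The ratio
of this density to that of $\chi_d$ is nonincreasing, which proves the
claim.
\end{proof}

The densities of $\chi_d$, $d\ge1$, are bounded by an absolute constant. So
(4) implies
\begin{equation}\label{anti}
\PP[R>\sqrt{\tau_d}-u]\le\alpha+Cu\qquad\text{for all }u\ge0 .
\end{equation}

\begin{remark}\label{zero}
A vanishing maximin effect needs only a simpler construction. Suppose that
$c\in\R^{p\times G}$ satisfies $ca^*=0$ for a unit vector $a^*\ge0$, and let
$Z\in\R^{p\times G}$ be standard normal. Then $c+Z-Za^*a^{*\top}$ also
annihilates $a^*$, so the origin is in the convex hull of its columns. Its
distance from $c+Z$ is $R=\|Za^*\|\sim\chi_p$. In this case we put $d=p$.
\end{remark}

\subsection{Proof of Theorem~\ref{coverage}}

\begin{proof}
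The positive constants $c,C$ depend only on $\alpha$ and may change from
line to line. Both $\tau_d$ and $\tau_{d,\nu}$ increase with $d$, and
$\tau_d\le d/\alpha$.

\textbf{Part (a).} Condition on $\X$, put $m=M_\Sigma(B^0)$, and define
\[
c_g(b)=\sigma^{-1}(n/\lambda_g)^{1/2}\hat\Sigma^{1/2}(b-m).
\]
These maps differ only by positive factors. Hence, for any index set $A$, we
have $m\in\CVX(b_g:g\in A)$ if and only if $0\in\CVX(c_g(b_g):g\in A)$.

If $m\ne0$, use an orthonormal basis whose first vector is a positive
multiple of $\hat\Sigma^{-1/2}\Sigma m$. The first coordinate of $c_g(b)$
then has the sign of $\langle b-m,m\rangle_\Sigma$. By \eqref{kkt} and
\eqref{scheffe}, Theorem~\ref{gaussian} applies with $q=0$ to
\begin{equation}\label{noise}
(e_g,E_g)=c_g(\tilde b_g)-c_g(b_g^0)
\end{equation}
and $(h_g,t_g)=c_g(b_g^0)$. Define $B$ by $c_g(b_g)=(h_g+x_g,t_g+U_g)$.
Properties (1) and (2) give
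\[
M_\Sigma(B)=m,\qquad p+\kappa(B,\Sigma)\ge d,\qquad Q_0(B)=\sigma^2R^2/s^2 .
\]
If $m=0$, Remark~\ref{zero} gives a matrix $B$ with the same three
properties. As $s$ is independent of $(R,d)$, property (4) yields
$\PP[Q_0(B)\le\tau_{d,\nu}\mid\X]\ge1-\alpha$.

\textbf{Coordinates for parts (b) and (c).} The region $\tilde\CC$ is an
equivariant function of $((\tilde b_g)_g,s,\hat\Sigma,\lambda)$ under linear
changes of the predictors, and the law of these statistics transforms
accordingly. We may therefore assume that $\Sigma^0=\Id$ and that
$m=M_{\Sigma^0}(B^0)$ is a nonnegative multiple of $\ee_1$. The vector
$\lambda=(\lambda_g)_g$ is invariant under such changes and hence ancillary.
By Basu's theorem it is independent of the complete sufficient statistic
$\hat\Sigma$.

Regressing the first predictor on the others gives Bartlett's decomposition
\[
N\hat\Sigma=L^\top L,\qquad L=\begin{pmatrix}w&0\\ z&L_2\end{pmatrix}.
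\]
Here $L_2$ is the symmetric square root of the lower right block of
$N\hat\Sigma$, and $w\sim\chi_{N-p+1}$, $z\sim\mathcal N(0,\Id_{p-1})$ and
$L_2$ are independent. We now use the coordinates
$c_g(b)=(\sigma^2G\lambda_g)^{-1/2}L(b-m)$. They satisfy
\begin{equation}\label{coords}
c_g(b_g^0)=(h_g,\ t_g+h_gz/w),\qquad
(h_g,t_g)=(\sigma^2G\lambda_g)^{-1/2}\begin{pmatrix}w&0\\0&L_2\end{pmatrix}(b_g^0-m),
\end{equation}
and $Q_0(B)=(\sigma/s)^2\sum_g\|c_g(b_g)-c_g(\tilde b_g)\|^2$. Define $(e,E)$
by \eqref{noise}. Given $\mathcal G=(\lambda,w,L_2,s)$, the points
$(h_g,t_g)$ are fixed and $(e,E,z)$ is standard normal.

Let $m\ne0$. Then $h_g\ge0$, and the origin is in the convex hull of the
$(h_g,t_g)$. The unit vector $v=Lm/\|Lm\|$ is a positive multiple of
$(1,z/w)$. Write a candidate covariance as $\Sigma=L^\top(\Id+\Delta)L/N$.
The second term of $\tilde Q$ equals $(N-p+1)\|\Delta\|^2/2$, and
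\begin{equation}\label{sign}
\langle b-m,m\rangle_\Sigma\ \text{ has the sign of }\
\langle c_g(b),(\Id+\Delta)v\rangle .
\end{equation}

\textbf{Part (b).} Put $\beta=n^{-1/2}+(p/N)^{1/2}+p^{3/2}/N$. We may assume
that $\beta$ is below a small constant, since the claim is trivial
otherwise.

Let $m\ne0$. Apply Theorem~\ref{gaussian} given $\mathcal G$, with $\eta=z$
and $K=w^{-1}\Id$, and put $\gamma=\langle y,z\rangle/w^2$. With probability
at least $1-C/n$,
\[
\|z\|^2\le C(p+\log n),\qquad\|(e,z)\|^2\le C(p+G+\log n),\qquad w^2\ge N/3 .
\]
On this event, property (3) bounds both $|\gamma|$ and $|\gamma|\,\|(x,y)\|$ by
\[
C(p+\log n)^{1/2}(p+G+\log n)/N\le C\beta .
\]
So $|\gamma|\le1/2$, and $(x',y')=(x,y)/(1-\gamma)$ is within $C\beta$ of
$(x,y)$. Define $B$ and $\omega$ by
\[
c_g(b_g)=(h_g+x'_g,\ t_g+h_gz/w+U_g),\qquad\omega=(1,y'/w).
\]
Then $\langle\omega,(1,z/w)\rangle=1/(1-\gamma)>0$, and
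\begin{equation}\label{rescale}
\langle c_g(b_g),\omega\rangle=\frac{h_g+x_g+\langle Ky,t_g+U_g\rangle}{1-\gamma}.
\end{equation}

It remains to choose $\Sigma$. Write
$\omega/\|\omega\|=v\cos\theta+v'\sin\theta$, with $\theta\in[0,\pi/2)$ and a
unit vector $v'\perp v$, and take
\[
\Delta=-\sin^2\theta\;vv^\top+\sin\theta\cos\theta\;(vv'^\top+v'v^\top).
\]
If $\theta=0$, this means $\Delta=0$. On the span of $v$ and $v'$, the matrix
$\Id+\Delta$ has positive diagonal and determinant $\cos^4\theta$, so it is
positive definite. It maps $v$ to a positive multiple of $\omega$. Moreover,
\[
\|\Delta\|^2/2\le\sin^2\theta\le\|\omega-(1,z/w)\|^2=\|y'-z\|^2/w^2 .
\]

By \eqref{sign}, \eqref{rescale} and property (1), the pair $(B,\Sigma)$
satisfies the inequalities in \eqref{kkt}, with equality on $S$. For $g\in A$
we have $h_g=0$, so $c_g(b_g)$ arises from the point in property (2) by
dividing its first coordinate by $1-\gamma$. Hence $m\in\CVX(b_g:g\in A)$.
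We conclude that
\[
M_\Sigma(B)=m,\qquad p+\kappa(B,\Sigma)\ge d,\qquad
\tilde Q(B,\Sigma)^{1/2}\le V(R+C\beta),
\]
where $V=\max\{1,\sigma/s,\sqrt{N-p+1}/w\}$ is a function of $\mathcal G$. For
$m=0$ the same holds with $\Sigma=\hat\Sigma$, by Remark~\ref{zero}.

Applying \eqref{anti} given $\mathcal G$, and using $d\le p+G$, we obtain
\[
\PP[m\notin\tilde\CC]\le C/n+\alpha+C\beta+C\sqrt{p+G}\;\mathbb E(1-1/V).
\]
Both $\nu$ and $N-p+1$ are at least $N/3$, so
$\mathbb E(1-1/V)\le CN^{-1/2}$. The claim follows, since
$\sqrt{(p+G)/N}\le\beta$.

\textbf{Part (c).} Put $\ell=p+\log r$ and $\rho_0=\rho(\sigma+D)$, and now
let $\beta=(\ell+\sqrt{\log G})/r$. Again we may assume that $\beta$ is below
a small constant. Note that $r\le\sqrt n$ and $\rho_0\ge\sigma r/\sqrt n$. In
this part $A=A^0$, and a subscript $A$ selects the groups in $A$. By
regularity, the $b_g^0$, $g\in A$, are affinely independent points of a
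hyperplane, so $|A|\le p$.

The usual tail bounds for chi-squared variables and for singular values of
Gaussian matrices give an event of probability at least $1-C/r$ on which:
\begin{itemize}
\item all eigenvalues of all $\hat\Sigma_g$ lie in $[1/2,2]$, and hence
$1/4\le\lambda_g\le4$;
\item $\|\hat\Sigma-\Id\|_{\rm op}$, $|s/\sigma-1|$ and $|w/\sqrt{N-p+1}-1|$
are at most $C\sqrt{\ell/N}$;
\item $\max_g\|\tilde b_g-b_g^0\|\le C\sigma\sqrt{(\ell+\log G)/n}\le\rho_0/8$;
\item $\|z\|$ and $\|E_A\|_{\rm op}$ are at most $C\sqrt\ell$.
\end{itemize}
We work on this event and suppose that some accepted pair $(B,\Sigma)$ has
maximin effect $m$.

\emph{The accepted pair is regular.} Let $j$ be the number of its tight
groups outside $A$. Then $\kappa(B,\Sigma)\le p+j$, and so
\begin{equation}\label{cost}
\frac n{\sigma^2}\sum_g\|b_g-\tilde b_g\|^2+N\|\Sigma-\hat\Sigma\|^2
\le C\tilde Q(B,\Sigma)\le C(p+j).
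\end{equation}
As $j\le G$, this gives $\|\Sigma\ee_1-\ee_1\|\le C\sqrt{\ell/n}\le\rho/8$.
For a tight group $g\notin A$,
\[
0=\langle b_g-m,\Sigma\ee_1\rangle\ge\rho_0-D\rho/8-2\|b_g-b_g^0\| ,
\]
and therefore $\|b_g-\tilde b_g\|\ge\rho_0/4$. Now \eqref{cost} yields
$jr^2\le C(p+j)$, which forces $j=0$ because $\beta$ is small. Using
\eqref{cost} again, $\|b_g-b_g^0\|<\rho_0$ for all $g$. By the definition of
the margin, no proper subset of the $b_g$, $g\in A$, has $m$ in its convex
hull. Thus the set of tight groups is $A$, $\kappa(B,\Sigma)=0$, and
$\tilde Q(B,\Sigma)\le\tau_p$.

\emph{Its distance from the data.} For $g\in A$ we have $h_g=0$, and we write
$c_g(b_g)=(x_g,t_g+U_g)$. Let $\theta$ be the angle between $v$ and
$(\Id+\Delta)v$. We have $\|\Delta\|\le C\sqrt{p/N}$, and the symmetry of
$\Delta$ gives
\[
\tan\theta\le\frac{\|\Delta\|}{\sqrt2\,(1-\|\Delta\|)} .
\]
Since $\|z/w\|\le C\sqrt{\ell/N}$, the vector $(\Id+\Delta)v$ is a positive
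multiple of some $(1,y/w)$ with $\|y/w\|\le C\sqrt{\ell/N}$. By Lagrange's
identity,
\[
\|y-z\|/w\le\|(1,y/w)\|\,\|(1,z/w)\|\sin\theta .
\]
Combining these bounds with $\tilde Q(B,\Sigma)\le\tau_p$,
\begin{equation}\label{near}
\|(e_A,E_A,z)-(x_A,U_A,y)\|\le(1+C\sqrt{\ell/N})\sqrt{\tau_p}\le\sqrt{\tau_p}+C\beta .
\end{equation}
In particular, $\|U_A\|_{\rm op}\le C\sqrt\ell$.

\emph{It is close to a subspace of codimension $p$.} By \eqref{sign},
tightness means that $x_A+(t_A+U_A)^\top y/w=0$. Hence
\begin{equation}\label{flat1}
\|x_A+t_A^\top y/w\|\le C\ell/\sqrt N\le C\beta .
\end{equation}
Within its affine hull, the simplex $\CVX(b_g^0:g\in A)$ contains the ball of
radius $\rho_0$ around $m$. So for every unit vector $u$ in the span of the
$b_g^0-m$, $g\in A$, we have $\max_{g\in A}\langle u,b_g^0-m\rangle\ge\rho_0$.
The matrix with these columns thus has rank $|A|-1$, and its nonzero singular
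values are at least $\rho_0$. By \eqref{coords}, $t_A$ has the same rank, and
its nonzero singular values are at least $cr$. Its kernel is spanned by a
unit vector $a^*\ge0$.

As $m\in\CVX(b_g:g\in A)$, there is a unit vector $a\ge0$ with
$(t_A+U_A)a=0$. From $\|t_Aa\|\le C\sqrt\ell$ and
$\langle a,a^*\rangle\ge0$ we get $\|a-a^*\|\le C\sqrt\ell/r$. Let $\Pi$ be
the projection of $\R^{p-1}$ on the orthogonal complement of the range of
$t_A$; its rank is $p-|A|$. Since $\Pi U_Aa=0$,
\begin{equation}\label{flat2}
\|\Pi U_Aa^*\|\le C\ell/r\le C\beta .
\end{equation}

Consider the linear map
$\Lambda(x_A,U_A,y)=(x_A+t_A^\top y/w,\ \Pi U_Aa^*)$ into the
$p$-dimensional space $\R^{|A|}\times\operatorname{range}\Pi$. It depends only
on $\mathcal G$. Its adjoint sends $(f,f')$ to $(f,f'a^{*\top},t_Af/w)$, so
$\Lambda$ has $p$ singular values, all at least one. By \eqref{near},
\eqref{flat1} and \eqref{flat2}, the distance of $(e_A,E_A,z)$ from
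$\ker\Lambda$ is at most $\sqrt{\tau_p}+C\beta$. Given $\mathcal G$, this
distance has the $\chi_p$ distribution. Therefore
\[
\PP[m\in\tilde\CC]\le C/r+\PP[\chi_p\le\sqrt{\tau_p}+C\beta]\le1-\alpha+C\beta .
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{asymptotic}}

\begin{proof}
By equivariance, assume $\Sigma^0=\Id$. Let $\Gamma$ be the covariance
operator of $x_1x_1^\top$ and $q$ its rank. Write $\Gamma=\Psi\Psi^*$, with an
injective linear map $\Psi$ from $\R^q$ to the symmetric matrices. Introduce
the local parameters
\[
\vartheta_n(u,y)=(B^0+\sigma n^{-1/2}u,\ \Id+N^{-1/2}\Psi y).
\]
Almost surely, every $x_ix_i^\top-\Id$ lies in the range of $\Gamma$. So
$(\hat B,\hat\Sigma)=\vartheta_n(\xi_n,\eta_n)$ for some $(\xi_n,\eta_n)$, and
the range of $\hat\Gamma$ is contained in that of $\Gamma$. As
$\hat\Gamma\to\Gamma$, the two ranges agree with probability tending to one.
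In that case $Q$ is finite only at pairs of the form $\vartheta_n(u,y)$, and
there are $\epsilon_n=o_\PP(1)$ such that, for all $(u,y)$,
\begin{equation}\label{local}
(1-\epsilon_n)\|(u,y)-(\xi_n,\eta_n)\|\le Q(\vartheta_n(u,y))^{1/2}
\le(1+\epsilon_n)\|(u,y)-(\xi_n,\eta_n)\| .
\end{equation}
On the exceptional events put $\epsilon_n=1$ and $\xi_n=0$. By the central
limit theorem, $(\xi_n,\eta_n)$ converges in law to a standard normal pair
$(\xi,\eta)$; the two parts are uncorrelated because the noise is centred and
independent of $\X$. The law of $(\xi_n,\eta_n,\epsilon_n)$ does not depend on
$(B^0,\sigma)$.

For Gaussian predictors, $\Gamma$ is twice the identity. The same description
then holds for $\tilde Q$, with $\tilde b_g$ in place of $\hat b_g$. Since
$\tilde b_g-\hat b_g=o_\PP(\sigma n^{-1/2})$, the arguments below cover
$\tilde\CC$ as well.

\textbf{Part (a).} By Skorokhod's theorem we may assume that
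$(\xi_n,\eta_n,\epsilon_n)\to(\xi,\eta,0)$ almost surely, in a coupling that
does not depend on $(B^0,\sigma)$. Let $m\ne0$, and use an orthonormal basis
with first vector $m/\|m\|$. In this basis write
\[
\sqrt n(b_g^0-m)/\sigma=(h_g,t_g),\qquad \xi_g=(e_g,E_g),\qquad
N^{-1/2}(\Psi y)\,m/\|m\|=(\langle k,y\rangle,Ky),
\]
where $\xi_g$ is column $g$ of $\xi$. Here $\|k\|=O(N^{-1/2})$ uniformly in
$m$.

Apply Theorem~\ref{gaussian}. Let $u$ have columns $(x_g,U_g)$, and put
$y'=y/(1-\langle k,y\rangle)$ and $(B,\Sigma)=\vartheta_n(u,y')$. By properties
(3) and (4), $y$ and $R$ are bounded in probability, uniformly in
$(B^0,\sigma)$. So, uniformly, $y'-y=o_\PP(1)$, and with probability tending
to one $\Sigma\succ0$ and $\langle k,y\rangle<1$. Furthermore,
\[
\Sigma m/\|m\|=(1+\langle k,y'\rangle,Ky')=\frac{(1,Ky)}{1-\langle k,y\rangle}.
\]
Properties (1) and (2) now give $M_\Sigma(B)=m$ and $p+\kappa(B,\Sigma)\ge d$.
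By \eqref{local}, $Q(B,\Sigma)^{1/2}\le R+o_\PP(1)$ uniformly. For $m=0$, the
same conclusions follow from Remark~\ref{zero}, with $y'=\eta$. Inequality
\eqref{anti} completes this part.

\textbf{Part (b).} Let $A$ be the set of tight groups. The columns of $B_A^0$
are affinely independent and lie in a hyperplane that misses the origin, so
they are linearly independent. For $(B,\Sigma)$ near $(B^0,\Sigma^0)$, let $a$
be $(B_A^\top\Sigma B_A)^{-1}\mathbf 1$, normalized to have sum one. At
$(B^0,\Sigma^0)$ these are the true weights. By continuity, $a$ is positive,
and $B_Aa$ satisfies \eqref{kkt} with equality on $A$ and strict inequality
elsewhere. Hence all pairs in a neighbourhood are regular, and
$M_\Sigma(B)=B_Aa$ is smooth there.

Consequently,
\[
f_n(\zeta)=\sqrt n\,\big\{M\big(\vartheta_n((\xi_n,\eta_n)+\zeta)\big)-\hat m\big\},
\qquad M(B,\Sigma):=M_\Sigma(B),
\]
converges in probability to a linear map $J$, uniformly on bounded sets, and
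$W=JJ^\top$. The map $J$ is onto, because $m\ne0$ and
$M_{\Id}(cOB^0)=cOm$ for all $c>0$ and all orthogonal $O$. It sends the ball
of radius $\sqrt{\tau_p}$ onto $\mathcal W$.

With probability tending to one, all pairs with $Q\le\tau_{p+G-1}$ are
regular. By \eqref{local}, $\sqrt n(\CC-\hat m)$ then lies between the images
under $f_n$ of the balls with radii $\sqrt{\tau_p}/(1\pm\epsilon_n)$. This
gives the outer inclusion. For the inner one, consider
\[
v'\mapsto v+v'-f_n(J^+v').
\]
With probability tending to one, for all $v\in(1-\delta)\mathcal W$, this map
is continuous and sends $(1-\delta/2)\mathcal W$ into itself. Brouwer's
theorem gives a point $v'$ with $f_n(J^+v')=v$ and
$\|J^+v'\|\le(1-\delta/2)\sqrt{\tau_p}$, as required. The statement on coverage
follows from the two inclusions and the normal limit of $\sqrt n(\hat m-m)$.

\textbf{Part (c).} By \eqref{local} and $\kappa\le G-1$, all accepted pairs
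$(B,\Sigma)$ are within $\epsilon=O_\PP(n^{-1/2})$ of $(B^0,\Id)$, uniformly
over bounded sets. Put $H=B^\top\Sigma B$ and $H^0=B^{0\top}B^0$. Let $a$ and
$a^0$ minimize the corresponding quadratic forms over the simplex. The
optimality conditions $(a^0-a)^\top Ha\ge0$ and $(a-a^0)^\top H^0a^0\ge0$
give, for $\epsilon\le1$,
\[
\|B^0a-m\|^2=(a-a^0)^\top H^0(a-a^0)\le(a-a^0)^\top(H^0-H)a
\le C'\epsilon\,\|a-a^0\| ,
\]
with $C'$ bounded on bounded sets of $B^0$. Since
$\|M_\Sigma(B)-B^0a\|\le\epsilon$, this proves the uniform rate.

For fixed $B^0$, choose $a^0$ as the point nearest to $a$ in the polytope of
weights with $B^0a^0=m$. By \citet{hoffman}, the distance to a nonempty
polyhedron is at most a constant times the violation of its constraints.
Thus $\|a-a^0\|\le C(B^0)\|B^0a-m\|$, and so $\|B^0a-m\|=O(\epsilon)$.
\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{wald}]
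The maximin effect is $\ee_1$, and $\sqrt n\rho\sim n^{1/6}$. The claim on
$\tilde\CC$ follows from Theorem~\ref{coverage}(b) and (c). For both $g=1$ and
$g=2$,
\[
\sqrt n\,\langle\hat b_1-\hat b_2,\hat b_g\rangle_{\hat\Sigma}
=\sqrt n\,\langle\hat b_1-\hat b_2,\ee_1\rangle+O_\PP(n^{-1/6}),
\]
and the leading term converges in law to $\mathcal N(0,2)$. With probability
tending to one, the two inner products are therefore nonzero and of the same
sign. Magging then equals one of the $\hat b_g$ throughout a neighbourhood of
$(\hat B,\hat\Sigma)$, and the plug-in delta-method variance is
$\sigma^2\hat\Sigma^{-1}$. The ellipsoid has diameter $O_\PP(n^{-1/2})$, while
its centre is at distance $n^{-1/3}(1+o_\PP(1))$ from $\ee_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{similar}]
Let $\phi_n$ indicate that the region contains $1$. Under $u=0$, the
log-likelihood ratio of $u$ against $0$ is $uZ_n-u^2/2+o_\PP(1)$, where $Z_n$
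is asymptotically standard normal. Every subsequence has a further
subsequence along which $(\phi_n,Z_n)$ converges in law to some $(\phi,Z)$.
Along it, Le~Cam's third lemma gives
\[
\mathbb E_u\phi_n\to\mathbb E[\phi\exp(uZ-u^2/2)]\qquad\text{for all }u\in\R.
\]
The limit is real analytic in $u$. It equals $1-\alpha$ on an interval, and
hence everywhere. So $\mathbb E_u\phi_n\to1-\alpha$ for all $u$, along the full
sequence. For $u<0$ and large $n$, the maximin effect is $1+u/\sqrt n$. The
region contains both this point and $1$ with probability at least
$1-2\alpha-o(1)$.
\end{proof}

\end{document}
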